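# The Price of a Shared Clock: Online Energy Minimization for Malleable Real-Time Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy an online scheduler must waste when it selects both the frequency and the number of powered cores for malleable jobs with hard deadlines. The $m$ cores share one unbounded frequency $f$. A core draws dynamic power $f^\alpha$, for a fixed $\alpha>1$, and possibly static power. A job's parameters become known at its release. If idle powered cores draw dynamic power and waking a core has a positive cost, the optimal competitive ratio, deterministic or randomized, is $\Theta(m^{1-1/\alpha})$. Fixing the number of cores before run time attains it. If idle cores are clock-gated, or if wake-ups are free, we give an $O((\log\log m)^{\alpha-1})$-competitive algorithm and prove that the exponent $\alpha-1$ is optimal.

## I. Introduction

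A multicore processor can save energy by spreading work over many slow cores, and by turning off the cores it does not need. These two mechanisms conflict when the cores share a clock. An urgent sequential job needs a high frequency, which every powered core then pays for, whereas a parallel job is cheapest on many cores at a low frequency.

Fisher, Goossens, Hettiarachchi and Paolillo [1] resolve this conflict offline. They compute the best constant frequency and core count for malleable sporadic tasks, provisioning for the densest possible arrivals. They exclude run-time core activation because of its overhead. This leaves open how close a scheduler can come to the minimum energy for the jobs that actually arrive, and whether run-time activation helps.

We answer both questions for power-law platforms. The table gives the optimal competitive ratio. Its constants depend only on $\alpha$, its upper bounds are deterministic, and its lower bounds hold for randomized algorithms.

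| Platform | Upper bound | Lower bound |
|---|---|---|
| Idle cores draw dynamic power and wake-ups cost energy | $O(m^{1-1/\alpha})$ (Theorem 1) | $\Omega(m^{1-1/\alpha})$ (Theorem 2) |
| Idle cores are clock-gated, or wake-ups are free | $O((\log\log m)^{\alpha-1})$ (Theorem 4) | $(\log\log m)^{\alpha-1-o(1)}$ (Theorem 5) |

In the first row, no run-time activation policy improves the worst-case ratio of a static core count by more than a constant factor. This holds even for sequential jobs and an arbitrarily small wake-up cost. In the second row the loss almost disappears, but it remains unbounded for malleable jobs. Under the cube law the two ratios are $\Theta(m^{2/3})$ and $(\log\log m)^{2-o(1)}$.

## II. Related Work

The malleable model and its canonical schedule are due to Collette, Cucu and Goossens [2]. Besides [1], shared-frequency platforms have been studied for periodic tasks [3], [4] and for offline precedence graphs [5]. We know of no earlier competitive analysis for deadline jobs with a shared frequency and a variable number of cores.

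In the closest online models the ratio depends only on $\alpha$. This holds on one processor [6], [7], on one processor with a sleep state [8], and for sequential jobs on $m$ processors with independent frequencies and no static power [9]. For an unlimited supply of fixed-speed processors with wake-up costs, Bidlingmaier [10] obtains a doubly logarithmic ratio from online machine minimization, which plays no role here.

We borrow several tools:

- Executing each job at its density is the Average Rate rule [6].
- Hardy–Littlewood inequalities were applied to speed scaling in [7].
- Doubling and frames of break-even length are standard in power management; such frames appear in [10].
- The nesting in Section VI is inspired by the logarithmic lower bound for online set aggregation [11].

## III. Models

### A. Parallel Job Model

An instance is a finite set of jobs. Job $j$ has a window $I_j=[r_j,d_j)$, work $e_j$, and density $\delta_j=e_j/|I_j|$. It is *active* throughout $I_j$ and must be completed there. Its speedup function $\gamma_j$ on $\{0,\dots,m\}$ is concave and nondecreasing, with $\gamma_j(0)=0<\gamma_j(1)$. We interpolate it linearly between integers. A job is *sequential* if $\gamma_j(k)=\min\{k,1\}$.

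The model of [1] asks for strictly increasing and strictly sublinear speedups. Adding $\gamma_j(1)(1-2^{-k})$ to $\gamma_j(k)$ achieves this and at most doubles the speedup. Our lower bounds therefore hold in that model as well, with a loss of at most $2^\alpha$.

### B. Parallel Task Model

An implicit-deadline sporadic task releases jobs at least one period apart. Its jobs have windows one period long, a common speedup function, and work at most a given bound. Our upper bounds hold for all job sets. Each lower bound uses finitely many possible jobs. A single task system, with one task per possible job, therefore generates all of its instances, and the scheduler may know this system in advance.

### C. Power/Processor Model

A *configuration* consists of a number $k\in\{1,\dots,m\}$ of powered cores, a frequency $f\ge0$, and integers $k_j\ge 0$ for the active jobs. The number of busy cores is $b=\sum_jk_j\le k$, and job $j$ progresses at rate $f\gamma_j(k_j)$.

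**Definition 1 (Ungated and gated platforms).** Fix $\alpha>1$ and $\sigma,\beta\ge0$. A configuration has power $kf^\alpha+\sigma k$ on the *ungated* platform and $bf^\alpha+\sigma k$ on the *gated* platform. The first term is dynamic power and the second is static power. Waking a core costs $\beta$, including at the start. Energy is counted until the last deadline.

As in [1], ungated power depends only on $f$ and $k$. Frequency changes, preemption and migration are free. We use the fluid convention: at any instant a schedule may time-share finitely many configurations, which must have the same $k$ if $\beta>0$. Rates and power are then averaged, and integrals over time include this averaging.

When $\beta=0$ the two platforms are equivalent. The ungated platform can power exactly the busy cores, or one core at $f=0$ if none is busy.

### D. Scheduling Algorithms

An online algorithm learns $(d_j,e_j,\gamma_j)$ at time $r_j$ and must meet every deadline. Its *competitive ratio* is the supremum, over instances, of its expected energy divided by the offline optimum OPT.

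Stars denote a comparison schedule of energy at most $2\,\mathrm{OPT}$. We may assume that it does not time-share, because an offline schedule can lay its configurations out consecutively between events.

Throughout, logarithms are binary, $\lesssim$ hides a factor depending only on $\alpha$, and
$$q=\frac{\alpha}{\alpha-1},\qquad \kappa=m^{1/q}=m^{1-1/\alpha}.$$

## IV. Non-Necessity of Run-Time Core Activation on Ungated Platforms

### A. Background

Write $\langle u\rangle_I$ for the average of $u\ge0$ over an interval $I$, and let $Mu(t)=\sup_{I\ni t}\langle u\rangle_I$. We use two classical inequalities, the Hardy–Littlewood theorem and its weighted form [12]. There is an absolute constant $c_0$ such that, for $u,w\ge0$, $p>1$ and $\lambda>0$,
$$\|Mu\|_p\le \frac{c_0\,p}{p-1}\|u\|_p,\qquad \int_{\{Mu>\lambda\}}w\le\frac{c_0}{\lambda}\int u\,Mw. \tag{1}$$

For a set $X$ of times, define
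$$y_{j,X}=\langle f^*\gamma_j(k_j^*)1_X\rangle_{I_j},\qquad \varphi_X=M(f^*1_X),\qquad s_X=\sum_j\langle f^*k_j^*1_X\rangle_{I_j}1_{I_j}.$$
We omit $X$ when it is the whole horizon. In that case $y_j\ge\delta_j$.

**Property 1.** *Let $f\ge\max\{\varphi_X(t),s_X(t)/k\}$. The jobs active at $t$ can be given rates $y_{j,X}$ on $k$ cores at the constant frequency $f$, with $s_X(t)/f$ busy cores on average (none if $f=0$).*

*Proof.* For an active job let $a_j=\langle f^*1_X\rangle_{I_j}\le f$ and $v_j=\langle f^*k_j^*1_X\rangle_{I_j}$. Jobs with $a_j=0$ need no service. For the others, Jensen's inequality and concavity give
$$y_{j,X}\le a_j\gamma_j(v_j/a_j)\le f\gamma_j(v_j/f).$$

The widths $x_j=v_j/f$ sum to $s_X(t)/f\le k$. As in the canonical schedule [2], place intervals of lengths $x_j$ end to end in $[0,k)$. For $\xi$ uniform in $[0,1)$, give job $j$ one core for each point of $\xi+\mathbb Z$ in its interval. It receives $\lfloor x_j\rfloor$ or $\lceil x_j\rceil$ cores, with mean $x_j$, so its mean speedup is $\gamma_j(x_j)$. ∎

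**Property 2.** *For functions $u_j\ge0$, let $u=\sum_ju_j$ and $\bar u=\sum_j\langle u_j\rangle_{I_j}1_{I_j}$. Then $\int\bar u\,w\le\int u\,Mw$ for every $w\ge0$, and $\|\bar u\|_\alpha\lesssim\|u\|_\alpha$.*

*Proof.* We have $\int\bar u\,w=\sum_j\langle w\rangle_{I_j}\int_{I_j}u_j\le\int u\,Mw$. Take the supremum over $\|w\|_q=1$ and apply (1). ∎

Let $g=f^*b^*$. On either platform, Property 2 gives
$$\int s^\alpha\lesssim\int g^\alpha\lesssim m^{\alpha-1}\,\mathrm{OPT}. \tag{2}$$

### B. A Static Number of Cores

Algorithm STATIC keeps $K=\lceil\kappa\rceil$ cores powered. At each instant it uses the least frequency at which these cores can give every active job rate $\delta_j$. This is the frequency $f_{MIN}$ of [1], recomputed whenever the set of active jobs changes.

**Theorem 1.** *On the ungated platform, STATIC is $O(m^{1-1/\alpha})$-competitive for all $\sigma,\beta\ge0$.*

*Proof.* Every schedule wakes a core and always keeps one powered. So the static and wake-up energy of STATIC is at most $K\cdot\mathrm{OPT}$.

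By Property 1, its frequency is at most $\max\{\varphi,s/K\}$. By (1) and (2), its dynamic energy is at most
$$K\int\varphi^\alpha+K^{1-\alpha}\int s^\alpha\lesssim\left(K+K^{1-\alpha}m^{\alpha-1}\right)\mathrm{OPT}\lesssim\kappa\,\mathrm{OPT},$$
since $m^{\alpha-1}=\kappa^\alpha$. ∎

### C. Optimality of the Static Choice

We use three facts about any schedule of total energy $E$ on the ungated platform with $\beta>0$. The first two are Hölder's inequality.

- **(F1)** On a time set of measure $\ell$, we have $\int kf\le(m\ell)^{1/q}E^{1/\alpha}$.
- **(F2)** If $k$ is constant on an interval of length $\ell$ and $Z=\int f$ there, then the dynamic energy on that interval is at least $kZ\,(Z/\ell)^{\alpha-1}$.
- **(F3)** The wake-up energy is at least $\beta/2$ times the number of changes of $k$, because every core turned off was woken earlier.

**Theorem 2.** *On the ungated platform with $\beta>0$ and $\sigma\ge0$, every randomized online algorithm has competitive ratio at least $m^{1-1/\alpha}/(4\cdot12^\alpha)$, even for sequential jobs.*

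*Proof.* The idea is to pose the same dilemma at many nested time scales. One offline change of $k$ resolves all of them, while changing $k$ at every scale is too expensive.

Let $\varepsilon=\beta/(2\kappa)$. Choose an integer $n\ge2m\kappa$, then $\theta\in(0,1/2]$ and $L_1>0$, such that
$$(2m\theta)^{1/q}(n\kappa)^{1/\alpha}\le\tfrac13,\qquad 2\sigma mL_1\le n\varepsilon.$$
Set $L_i=L_1\theta^{i-1}$ and $z_i=\varepsilon^{1/\alpha}L_i^{1/q}$, so that $z_i^\alpha/L_i^{\alpha-1}=\varepsilon$. Shift time so that the horizon is $[-L_1,L_1)$. Scale $i\le n$ has the two intervals
$$B_i^-=[-L_i,-L_{i+1}),\qquad B_i^+=[L_{i+1},L_i).$$
These $2n$ intervals are disjoint.

A *narrow load* of scale $i$ is one sequential job of work $z_i$. A *wide load* is $m$ equal sequential jobs of total work $\kappa z_i$. For every $i$, release one load of each type with window $[-L_i,L_i)$. At time $0$, one fair coin selects a type. For every $i$, release a further load of that type with window $B_i^+$.

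*Offline energy.* Executing a load of scale $i$ in time $\ell$ costs $z_i^\alpha/\ell^{\alpha-1}$, using one core for a narrow load and $m$ cores for a wide one. Execute the load of the unselected type in $B_i^-$, and the two loads of the selected type in $B_i^+$. Each load gets time at least $L_i/4$, and $k$ changes only at time $0$. Wake-ups cost $m\beta\le n\varepsilon$, and static energy is at most $n\varepsilon$. Hence
$$\mathrm{OPT}\le(3\cdot4^{\alpha-1}+2)\,n\varepsilon\le2\cdot4^\alpha n\varepsilon.$$

*Online energy.* Call one of the first two loads of scale $i$ *postponed* if less than a third of its work is executed in $B_i^-$. Call scale $i$ *caught* if neither load is postponed, or if the load of the unselected type is postponed. Postponement is decided before the coin is seen, so each scale is caught with probability at least $1/2$. We claim that in every outcome
$$E\ge3^{-\alpha}\kappa\varepsilon\cdot\#\{\text{caught scales}\}. \tag{3}$$

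This is clear if $E>n\kappa\varepsilon$. Otherwise, by (F1), the work executed in $[-L_{i+1},L_{i+1})$ is at most
$$(2m\theta L_i)^{1/q}(n\kappa\varepsilon)^{1/\alpha}\le z_i/3.$$
A postponed load therefore has at least a third of its work executed in $B_i^+$. So for a caught scale, one of $B_i^-$ and $B_i^+$ contains both a third of a narrow load and a third of a wide load.

Suppose that $k$ is constant on that interval. The narrow load forces $Z\ge z_i/3$, and the wide load forces $kZ\ge\kappa z_i/3$. By (F2), the interval costs at least $3^{-\alpha}\kappa\varepsilon$. If instead $k$ changes inside the interval, (F3) charges $\beta/2=\kappa\varepsilon$ to that change. This proves (3).

The expected energy is thus at least $3^{-\alpha}\kappa n\varepsilon/2$, so one of the two instances gives the stated ratio. ∎

### D. An Example with Two Tasks

Theorem 2 uses an exponentially large range of frequencies. A polynomial range suffices if we give up a logarithmic factor.

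**Theorem 3.** *On the ungated platform with $\beta>0$ and $m\ge2$, there is a system of two implicit-deadline sporadic tasks on which every randomized online algorithm has ratio $\Omega(m^{1-1/\alpha}/\log m)$. The nonzero frequencies of the comparison schedules lie within a factor $O(m^{2/\alpha})$ of one another.*

*Proof.* Let $N=\lceil(\log m)/\alpha\rceil$ and $W=(\beta+\sigma)^{1/\alpha}$. Put
$$f_i=m^{1/\alpha}2^iW,\qquad U_i=mW^\alpha2^{i(\alpha-1)}.$$
Cut $[0,1)$ into stages $J_i=[1-2^{1-i},1-2^{-i})$ for $i\le N$, and $J_{N+1}=[1-2^{-N},1)$. Let $h$ be a power of two with $h\le\min\{2^{-N},\beta/(2mf_{N+1}^\alpha)\}$.

The first task releases one long job with $\gamma(k)=k$, work $mW$ and window $[0,1)$. The second task is sequential and has period $h$. In instance $i\le N+1$, its windows tile $J_1,\dots,J_i$, and its jobs in $J_r$ have density $f_r$.

Offline, the short jobs in $J_r$ cost at most $2U_r$ on one core. If $i\le N$, the long job runs on $m$ cores after $J_i$, at cost $U_i$. If $i=N+1$, the two tasks share $J_1$ equally on $\lceil\kappa\rceil$ cores at frequency $2f_1$. This completes the long job at cost $\lesssim\kappa mW^\alpha\le U_{N+1}$. Static and wake-up energy is at most $mW^\alpha$. Hence $\mathrm{OPT}\lesssim U_i$ in instance $i$.

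Online, let $Y_i$ be the work done on the long job in $J_i$. It has the same distribution in instances $i$ and $N+1$, so $\mathbb E Y_i\ge mW/(N+1)$ for some $i$. Consider instance $i$.

In a short window of $J_i$ where $k$ is constant, (F2) shows that each unit of work costs at least $f_i^{\alpha-1}$. By (F3) there are at most $2E/\beta$ other windows. By (F1) they contain at most $(2mh/\beta)^{1/q}E\le f_i^{1-\alpha}E$ work. Hence $E\ge f_i^{\alpha-1}Y_i/2$, whose expectation is at least $\kappa U_i/(2N+2)$. ∎

## V. Processor/Frequency-Selection Algorithm for Gated Platforms

### A. Background

On the gated platform, work that needs different frequencies can be separated in time without changing $k$.

**Property 3.** *If rate vectors $y^1,\dots,y^p$ can each be delivered on $k$ cores with dynamic powers $P_1,\dots,P_p$, then their sum can be delivered on $k$ cores with dynamic power $(\sum_iP_i^{1/\alpha})^\alpha$.*

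*Proof.* Discard the terms with $P_i=0$. Give term $i$ a time share $\theta_i$ proportional to $P_i^{1/\alpha}$, and divide its frequencies by $\theta_i$. The power is $\sum_i\theta_i^{1-\alpha}P_i$, which has the stated value. ∎

The next property is a known consequence of the argument of Fefferman and Stein [12]. We prove it to show the dependence on $n$.

**Property 4.** *For $u_1,\dots,u_n\ge0$, we have $\|\sum_iMu_i\|_\alpha\lesssim\log(2n)\,\|\sum_iu_i\|_\alpha$.*

*Proof.* Let $r=1+\min\{1,\alpha-1\}/(2\log(2n))$. Apply the second inequality of (1) to $u1_{\{u>\lambda/2\}}$ at height $\lambda/2$, and integrate against $r\lambda^{r-1}d\lambda$. This gives
$$\int(Mu)^rw\lesssim\frac1{r-1}\int u^rMw.$$
The exponent conjugate to $\alpha/r$ is $p=\alpha/(\alpha-r)\ge q$. For $\|w\|_p=1$, Hölder's inequality and (1) give
$$\int w\sum_i(Mu_i)^r\lesssim\log(2n)\int\Big(\sum_iu_i\Big)^rMw\lesssim\log(2n)\,\Big\|\sum_iu_i\Big\|_\alpha^r.$$
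By duality, the $L^\alpha$ norm of $(\sum_i(Mu_i)^r)^{1/r}$ is $\lesssim\log(2n)\|\sum_iu_i\|_\alpha$. Finally, $\sum_iMu_i\le n^{1-1/r}(\sum_i(Mu_i)^r)^{1/r}$ and $n^{1-1/r}\le2$. ∎

### B. Algorithm Description

**Definition 2 (Minimum dynamic power).** $G_k(t)$ is the least dynamic power with which $k$ gated cores can give every job active at $t$ rate $\delta_j$.

Clearly $G_k(t)$ is nonincreasing in $k$. Group the configurations by their number $b$ of busy cores. Jensen's inequality, the rounding in Property 1, and Property 3 then show that $G_k(t)^{1/\alpha}$ is the minimum of $\sum_{b\le k}b^{1/\alpha}z_b$ over $z_b,v_{jb}\ge0$, subject to
$$\sum_jv_{jb}\le bz_b,\qquad \sum_bz_b\gamma_j(v_{jb}/z_b)\ge\delta_j.$$
Since each $\gamma_j$ is concave and piecewise linear, this is a linear program of size polynomial in $m$ and the number of active jobs.

Algorithm ADAPTIVE always gives every active job rate $\delta_j$ at dynamic power $G_k(t)$, so it meets all deadlines. It selects $k$ as follows.

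1. If $\beta=0$, it minimizes $\sigma k+G_k(t)$ at each instant.
2. If $\beta>0$, it cuts time into *frames* of length $\tau=\beta/\sigma$, or uses a single frame if $\sigma=0$. Each frame starts with $k=1$. Whenever the dynamic energy spent in this frame at the current $k$ reaches $\beta k$, it replaces $k$ by $\min\{2k,m\}$.

### C. Proof of Competitiveness

**Theorem 4.** *On the gated platform with $m\ge4$, ADAPTIVE is $O((\log\log m)^{\alpha-1})$-competitive for all $\sigma,\beta\ge0$. The same ratio is achievable on the ungated platform when $\beta=0$.*

*Proof.* We first construct a function $Q$ such that, for every $k$,
$$G_k\lesssim Q+\frac{s^\alpha}{k^{\alpha-1}},\qquad \int Q\lesssim(\log\log m)^{\alpha-1}\,\mathrm{OPT}. \tag{4}$$

For $0\le i\le\log m$, let $X_i=\{t:2^i\le b^*(t)<2^{i+1}\}$, and abbreviate $s_i=s_{X_i}$ and $\varphi_i=\varphi_{X_i}$. By Property 1, the rates $y_{j,X_i}$ can be delivered with dynamic power $s_i\max\{\varphi_i,s_i/k\}^{\alpha-1}$. Summed over $i$, these rates are at least $\delta_j$. Property 3 therefore gives
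$$G_k^{1/\alpha}\le\sum_is_i^{1/\alpha}\varphi_i^{1/q}+s\,k^{-1/q}.$$
By Hölder's inequality, the sum is at most $Q^{1/\alpha}$, where
$$Q=\Big(\sum_i2^{-i/q}s_i\Big)\Big(\sum_i2^{i/\alpha}\varphi_i\Big)^{\alpha-1}.$$

Let $\pi=(b^*)^{1/\alpha}f^*$, so that $\|\pi\|_\alpha^\alpha\lesssim\mathrm{OPT}$. The functions $\sum_i2^{-i/q}f^*k_j^*1_{X_i}$, summed over $j$, are at most $2\pi$. The functions $2^{i/\alpha}f^*1_{X_i}$, summed over $i$, are at most $\pi$. Properties 2 and 4 give, respectively,
$$\Big\|\sum_i2^{-i/q}s_i\Big\|_\alpha\lesssim\|\pi\|_\alpha,\qquad\Big\|\sum_i2^{i/\alpha}\varphi_i\Big\|_\alpha\lesssim(\log\log m)\|\pi\|_\alpha.$$
Hölder's inequality now proves (4).

It remains to account for the choice of $k$. For $a,c\ge0$,
$$\min_{1\le k\le m}\Big(ck+\frac{a^\alpha}{k^{\alpha-1}}\Big)\lesssim c+c^{1/q}a+\frac{a^\alpha}{m^{\alpha-1}}. \tag{5}$$
To see this, clip $\lceil ac^{-1/\alpha}\rceil$ to $[1,m]$, or take $k=m$ if $c=0$.

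*Case $\beta=0$.* Apply (5) with $c=\sigma$ and $a=s(t)$, and integrate. The first term contributes at most OPT, and (2) bounds the third. For the second, $\int s=\int g$ and $\sigma^{1/q}g\le\sigma b^*+b^*(f^*)^\alpha$. Together with (4), this proves the bound.

*Case $\beta>0$.* We claim that, for every frame $F$ and every $k$, the energy of ADAPTIVE in $F$ is $\lesssim\beta k+\int_FG_k$. Its dynamic energy is at most $2\beta k$ while it uses fewer than $k$ cores, and at most $\int_FG_k$ afterwards. If it ends with $k_F$ cores, its static and wake-up energy is at most $2\beta k_F$. Either $k_F<2k$, or the preceding count was at least $k_F/2\ge k$ and used its whole budget. In the latter case $\beta k_F\le2\int_FG_k$. This proves the claim.

By (4) and (5), the total energy is
$$\lesssim\int Q+\sum_F\beta+\beta^{1/q}\sum_F\|s\|_{L^\alpha(F)}+m^{1-\alpha}\int s^\alpha.$$
Every schedule pays for one wake-up, and pays static energy at least $\beta$ in each full frame of length $\tau$. So $\sum_F\beta\le\mathrm{OPT}$. By (2) and (4), only the third term remains.

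Choose $w\ge0$ with $\|w\|_{L^q(F)}\le1$ for every $F$ and $\int sw=\sum_F\|s\|_{L^\alpha(F)}$. An interval of length at most $\tau$ that meets $F$ lies within $F$ and its two neighbours. On a longer interval, the average of $w$ is at most $3\tau^{-1/q}$. Hence (1) gives $\|Mw\|_{L^q(F)}\lesssim1$, which is immediate if there is only one frame. By Property 2,
$$\sum_F\|s\|_{L^\alpha(F)}\le\int g\,Mw\lesssim\sum_F\|g\|_{L^\alpha(F)}.$$

Let $k_F^*$ be the maximum of $k^*$ on $F$, and let $P_F$ be the comparison schedule's dynamic energy in $F$. Then
$$\beta^{1/q}\|g\|_{L^\alpha(F)}\le(\beta k_F^*)^{1/q}P_F^{1/\alpha}\le\beta k_F^*+P_F.$$
The count $k_F^*$ is at most the minimum of $k^*$ on the preceding frame (zero if there is none), plus the number of wake-ups in the two frames. That minimum, multiplied by $\beta$, is at most the static energy of the preceding frame. Thus $\sum_F(\beta k_F^*+P_F)\lesssim\mathrm{OPT}$. ∎

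## VI. Near-Optimality of the Algorithm

**Theorem 5.** *Let $m$ be sufficiently large in terms of $\alpha$. On the gated platform with any $\sigma,\beta\ge0$, and on the ungated platform with $\beta=0$, every randomized online algorithm for malleable jobs has competitive ratio*
$$\Omega\!\left(\frac{(\log\log m)^{\alpha-1}}{(\log\log\log m)^{3\alpha-2}}\right).$$

Jobs benefit from running together when they are efficient at the same frequency. We design speedup functions so that most jobs eventually become compatible with the jobs of all other time scales. A few never do, and the scheduler learns which ones only gradually as their deadlines approach. The offline schedule executes those few early.

### A. The Instance

Fix an integer $S\ge1$, and put
$$H=2^S,\quad \ell_r=\lfloor r(\alpha-1)\rfloor\ \ (0\le r\le S),\quad C=2^{\ell_S},\quad R=HC,\quad A=HR.$$

**Gadgets.** A gadget occupies an interval divided into $2H$ equal slots. We describe it with one slot as the unit of time. At time $0$ it releases $R$ jobs $(d,c)$, one for each deadline $d\in\{H+1,\dots,2H\}$ and each *colour* $c\in\{0,1\}^{\ell_S}$. Each job has work equal to half the gadget's length.

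Every deadline $d$ has a secret colour $c(d)$, drawn in $S$ rounds. In round $r$, cut $(H,2H]$ into blocks $(x,x+H2^{-r}]$. For each block, draw independent uniform bits to serve as bits $\ell_{r-1}+1,\dots,\ell_r$ of $c(d)$ for all $d$ in the block. These bits are *announced* at time $x-H2^{-r}$. For each $d$, the rounds are announced in increasing order.

A job $(d,c)$ is *cleared* once an announced bit of $c(d)$ differs from the corresponding bit of $c$. It must still be completed. The $H$ jobs $(d,c(d))$ are never cleared, and we call them *survivors*.

The *state* of a gadget is the set of pairs $(d,c)$ that are active and cleared. It is constant on each slot. A block of round $r$ that has been announced and still has an active job at time $t$ satisfies
$$x-H2^{-r}\le t<x+H2^{-r}. \tag{6}$$
At most two blocks per round satisfy (6). The state is therefore determined by the slot and by at most $2\ell_S$ bits. So the set $\Sigma$ of possible states has size at most $2HC^2$.

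**Nesting.** One gadget of level $1$ occupies $[0,1)$. For $h<H$, every slot of a level-$h$ gadget is occupied by a level-$(h+1)$ gadget. All gadgets have independent secrets. Each time $t$ lies in one gadget per level, and we denote their states by $D_1(t),\dots,D_H(t)$. At most $A$ jobs are active at once, and the total work is $HR/2=A/2$.

**Modes.** A mode is a set of jobs. There are two kinds.

- For each level, a *private mode* contains all jobs of that level.
- For each $(D_1,\dots,D_H)\in\Sigma^H$, there is a *shared mode*. It contains job $(d,c)$ of a level-$h$ gadget starting at $t_0$ if and only if $(d,c)\in D_h$ and $D_i=D_i(t_0)$ for all $i<h$.

The states at levels $i<h$ are constant during a level-$h$ gadget and are known at its start.

**Speedups.** Number the modes $1,\dots,n$, where $n\le H+(2HC^2)^H$. Put $w_i=A^i$ and assume $m\ge A^{n+1}$. Define
$$\gamma_j(k)=\sum_{i:\ j\text{ in mode }i}w_i^{1/\alpha}\min\{k/w_i,1\}.$$
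This function is concave and nondecreasing. It depends only on bits announced by the release of $j$.

### B. Offline Energy

**Property 5.** *Every outcome has a schedule with dynamic energy at most $(4S)^\alpha A$.*

*Proof.* Any $\nu$ active jobs in a common mode $i$ can each be given rate $y$ with total dynamic power $\nu y^\alpha$. It suffices to give each of them $w_i$ cores at frequency $yw_i^{-1/\alpha}$, which uses at most $Aw_n\le m$ cores.

Run each survivor at rate $1$ during the first half of its gadget, in its private mode. This takes power at most $H$ for each level.

Run a job cleared in round $r$ at rate $2^r$ during the $H2^{-r}$ slots following that announcement. These slots end at $x<d$, so the job meets its deadline. While it runs at time $t$, it belongs to the shared mode $(D_1(t),\dots,D_H(t))$.

For fixed $t$ and $r$, each level is serving at most one block. Since $\ell_{r-1}\ge r(\alpha-1)-\alpha$, the number of jobs of that block cleared in round $r$ is at most
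$$H2^{-r}\cdot C2^{-\ell_{r-1}}\le2^\alpha R\,2^{-r\alpha}.$$
The round-$r$ jobs of all $H$ levels can therefore run together with power at most $2^\alpha A$.

Finally, $C\ge H^{\alpha-1}/2$ implies $H^{\alpha+1}\le2A$. By Property 3, the $\alpha$-th root of the total power is at most
$$H\cdot H^{1/\alpha}+2SA^{1/\alpha}\le4SA^{1/\alpha}.$$
The horizon has length $1$, so the property follows. ∎

### C. Online Energy

**Property 6.** *Every randomized online algorithm has expected dynamic energy $\gtrsim A\,(H/S)^{\alpha-1}$.*

*Proof.* Let $\mathcal F_t$ be generated by the algorithm's random seed and the bits announced by time $t$. The algorithm's action at $t$ is $\mathcal F_t$-measurable. Give each active job the price
$$V_j(t)=C\cdot\Pr[j\text{ is a survivor}\mid\mathcal F_t],$$
and give inactive jobs price zero. A cleared job has price $0$. An uncleared active job has price $2^{\ell_r}$, where $r$ is the number of rounds announced for its deadline.

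*The prices within each mode are small.* By (6), a gadget has at most $2H2^{-r}$ active deadlines with exactly $r$ announced rounds. Each has $C2^{-\ell_r}$ uncleared jobs. Since $(q-1)\ell_r\le r$, the jobs of one gadget satisfy
$$\sum_jV_j(t)^q\le\sum_{r=0}^S2R\,2^{(q-1)\ell_r-r}\le4SR=:\Lambda^q. \tag{7}$$

The same bound holds for the jobs of any one mode. This is immediate for a private mode. For a shared mode $(D_1,\dots,D_H)$, let $h$ be the first level with $D_h\ne D_h(t)$. Its active members at levels $i<h$ are cleared, and it has no active members at levels $i>h$. So only one gadget contributes. If no such $h$ exists, all of its active members are cleared.

*Priced progress costs power.* Consider a configuration with $b\ge1$ busy cores. Applying Hölder's inequality and (7) within each mode gives
$$\sum_jV_j\gamma_j(k_j)\le\Lambda\sum_i\Big(\sum_jw_i\min\{k_j/w_i,1\}^\alpha\Big)^{1/\alpha}\le\Lambda\sum_i\min\{Aw_i,\ b,\ b^\alpha w_i^{1-\alpha}\}^{1/\alpha}.$$
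The terms with $Aw_i\le b$ are bounded by a geometric series of sum $\lesssim b^{1/\alpha}$, and so are the terms with $w_i\ge b$. At most one index lies between these two ranges. Hence, writing $y_j(t)$ for the online rate of job $j$,
$$\int\sum_jV_jy_j\lesssim\Lambda\int b^{1/\alpha}f. \tag{8}$$

*The algorithm must make priced progress.* The rate $y_j(t)$ is $\mathcal F_t$-measurable, every job is completed, and every job is a survivor with probability $1/C$. Therefore
$$\mathbb E\int V_jy_j=\mathbb E\Big[C\,1_{\{j\text{ is a survivor}\}}\int y_j\Big]\ge e_j.$$
Summing over $j$, and using (8) and Jensen's inequality on the unit horizon, we obtain
$$A/2\lesssim\Lambda\,\Big(\mathbb E\int bf^\alpha\Big)^{1/\alpha}.$$
Since $\Lambda^\alpha=(4SR)^{\alpha-1}$ and $A=HR$, the property follows. ∎

### D. Proof of Theorem 5

Multiplying all work requirements by a constant multiplies the bounds of Properties 5 and 6 by the same factor. Choose the constant so large that $m(\sigma+\beta)$, which bounds the offline static and wake-up energy, is at most the bound of Property 5. Then some outcome has ratio $\gtrsim H^{\alpha-1}/S^{2\alpha-1}$.

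The construction needs $m\ge A^{n+1}$, and $\log\log A^{n+1}\le c_\alpha S2^S$ for a constant $c_\alpha\ge1$. Let $\lambda=\log\log m$, and take the largest $S$ with $c_\alpha S2^S\le\lambda$. Then $S\le\log\lambda$ and $H\gtrsim\lambda/\log\lambda$. The ratio is therefore $\gtrsim\lambda^{\alpha-1}/(\log\lambda)^{3\alpha-2}$. The ungated case with $\beta=0$ follows from the equivalence in Section III-C. ∎

## VII. Conclusions

On power-law platforms with a shared clock, the cost of not knowing future arrivals depends on what an idle core consumes. Without clock gating and with any positive wake-up cost, the optimal ratio is $\Theta(m^{1-1/\alpha})$, and static activation of the kind used in [1] attains it. With clock gating or free wake-ups, the optimal ratio for malleable jobs is $(\log\log m)^{\alpha-1-o(1)}$.

Two questions remain for the gated platform. Our bounds there differ by a power of $\log\log\log m$. The lower bound also uses job-specific speedup functions and very large $m$, so we do not know whether sequential jobs admit a constant ratio.

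## References

[1] N. Fisher, J. Goossens, P. M. Hettiarachchi and A. Paolillo, "Energy minimization for parallel real-time systems with malleable jobs and homogeneous frequencies," arXiv:1302.1747, 2013.

[2] S. Collette, L. Cucu and J. Goossens, "Integrating job parallelism in real-time scheduling theory," *Information Processing Letters*, vol. 106, 2008.

[3] V. Devadas and H. Aydin, "Coordinated power management of periodic real-time tasks on chip multiprocessors," *IGCC*, 2010.

[4] S. Pagani and J.-J. Chen, "Energy efficiency analysis for the single frequency approximation (SFA) scheme," *RTCSA*, 2013.

[5] M. E. T. Gerards, J. L. Hurink and J. Kuper, "On the interplay between global DVFS and scheduling tasks with precedence constraints," *IEEE Transactions on Computers*, vol. 64, 2015.

[6] F. Yao, A. Demers and S. Shenker, "A scheduling model for reduced CPU energy," *FOCS*, 1995.

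[7] N. Bansal, T. Kimbrel and K. Pruhs, "Speed scaling to manage energy and temperature," *Journal of the ACM*, vol. 54, 2007.

[8] S. Irani, S. Shukla and R. Gupta, "Algorithms for power savings," *ACM Transactions on Algorithms*, vol. 3, 2007.

[9] S. Albers, A. Antoniadis and G. Greiner, "On multi-processor speed scaling with migration," *SPAA*, 2011.

[10] G. A. Bidlingmaier, "Minimum-energy scheduling with wake-up costs: online equivalence and offline complexity," arXiv:2612.08972, 2026.

[11] R. A. Carrasco, K. Pruhs, C. Stein and J. Verschae, "The online set aggregation problem," *LATIN*, 2018.

[12] C. Fefferman and E. M. Stein, "Some maximal inequalities," *American Journal of Mathematics*, vol. 93, 1971.
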